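# A Short Proof of the Pelillo–Jagota Theorem on Strict Local Maxima in a Quadratic Program for Maximum Clique

Claude

*Autonomous unpublished manuscript*

In 1995, Pelillo and Jagota showed that a nonempty set of vertices is a strictly maximal clique exactly when its characteristic vector is a strict local maximum of the Motzkin–Straus program. We give a short proof which uses no optimality conditions from nonlinear programming. One direction moves weight between two vertices, and the other completes a square. The second step also yields an explicit neighborhood of the maximum on which the objective falls off at least quadratically.

## 1 INTRODUCTION

Throughout, $G$ is a simple undirected graph on the vertex set $V=\{1,\ldots,n\}$, with adjacency matrix $A=(a_{ij})$. A *clique* is a set of pairwise adjacent vertices. It is *maximal* if it lies in no larger clique, and *maximum* if no clique has more vertices. A clique $C$ is *strictly maximal* if each vertex outside $C$ has fewer than $|C|-1$ neighbors in $C$, that is, at least two non-neighbors in $C$. Such a clique is automatically maximal. The *characteristic vector* $\mathbf{x}^C$ of a nonempty set $C\subseteq V$ has entries $1/|C|$ on $C$ and $0$ elsewhere. We write $\mathbf{e}_i$ for the $i$-th unit vector and $\|\cdot\|$ for the Euclidean norm.

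The *Motzkin–Straus program* of $G$ is

$$\begin{array}{ll}\text{maximize} & f(\mathbf{x})=\frac12\mathbf{x}^TA\mathbf{x}\\ \text{subject to} & \mathbf{x}\in\mathcal{K},\end{array}\tag{1}$$

where $\mathcal{K}$ consists of the nonnegative vectors in $\mathbb{R}^n$ whose entries sum to $1$. We call $\mathbf{x}^*\in\mathcal{K}$ a *local maximum* if $f(\mathbf{x})\le f(\mathbf{x}^*)$ for all $\mathbf{x}\in\mathcal{K}\setminus\{\mathbf{x}^*\}$ close enough to $\mathbf{x}^*$, and a *strict local maximum* if the same holds with strict inequality. The program owes its name to the following result [1].

**Theorem 1** *If the maximum cliques of $G$ have $\omega$ vertices, then the optimal value of (1) is $\frac12(1-1/\omega)$, and the characteristic vector of every maximum clique attains it.*

The main theorem of Pelillo and Jagota [2, Theorem 5] is a local counterpart of this result. In one direction, their proof uses the Kuhn–Tucker conditions, a characterization of maximal cliques, and a theorem on convex combinations of two cliques. In the other, it computes the Lagrange multipliers, restricts the Hessian to a subspace, and invokes the second-order sufficiency theorem for constrained optimization.

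In Section 2 we prove their theorem directly from the definitions, using none of these results and not using Theorem 1. Sections 3 and 4, which the proof does not need, apply the same approach to their results on infeasible maxima and to their closing questions.

## 2 FEASIBLE MAXIMA

It is convenient to count non-adjacent pairs. Let $B=(b_{ij})$ with $b_{ij}=1-a_{ij}$, so that $b_{ii}=1$. On $\mathcal{K}$ we have

$$g(\mathbf{x}):=\mathbf{x}^TB\mathbf{x}=1-2f(\mathbf{x}),$$

so maximizing $f$ means minimizing $g$. Expanding the quadratic form shows that moving weight $t$ from a vertex $i$ to another vertex $j$ changes $g$ by

$$g\big(\mathbf{x}+t(\mathbf{e}_j-\mathbf{e}_i)\big)-g(\mathbf{x})=2t\,\big[(B\mathbf{x})_j-(B\mathbf{x})_i+t\,a_{ij}\big].\tag{2}$$

**Theorem 2 (Pelillo and Jagota)** *A nonempty set $C\subseteq V$ is a strictly maximal clique if and only if $\mathbf{x}^C$ is a strict local maximum of (1).*

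**Proof:** Let $k=|C|$. Assume first that $\mathbf{x}^C$ is a strict local maximum. For each vertex $j$ put $r_j=\sum_{i\in C}b_{ij}=k(B\mathbf{x}^C)_j$. Take any $i\in C$ and any vertex $j\ne i$. At $\mathbf{x}^C$, the move in (2) stays in $\mathcal{K}$ for $0<t\le 1/k$, and for small $t$ it must increase $g$. Hence $0<r_j-r_i+kt\,a_{ij}\le r_j-r_i+a_{ij}$. The last expression is an integer, so it is at least $1$. That is,

$$r_j\ \ge\ r_i+b_{ij}\qquad(i\in C,\ j\neq i).\tag{3}$$

For distinct $i,j\in C$, adding (3) to the same inequality with $i$ and $j$ exchanged gives $b_{ij}=0$. Thus $C$ is a clique, and $r_i=1$ for $i\in C$. For $j\notin C$, (3) gives $r_j\ge1$, so some $i\in C$ has $b_{ij}=1$. With this $i$, (3) gives $r_j\ge2$. Hence $C$ is strictly maximal.

Conversely, let $C$ be a strictly maximal clique, so that $g(\mathbf{x}^C)=1/k$. Let $\mathbf{x}\in\mathcal{K}$ satisfy $x_i\ge 1/(2k)$ for all $i\in C$, as every point of $\mathcal{K}$ near $\mathbf{x}^C$ does. Each $j\notin C$ has two non-neighbors in $C$, so $\sum_{i\in C}b_{ij}x_i\ge1/k$. All terms of $g(\mathbf{x})$ are nonnegative. Keeping only the diagonal terms and those between $C$ and $V\setminus C$, we get

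$$\begin{aligned}
g(\mathbf{x})&\ \ge\ \|\mathbf{x}\|^2+2\sum_{j\notin C}x_j\sum_{i\in C}b_{ij}x_i\\
&\ \ge\ \|\mathbf{x}\|^2+\frac2k\Big(1-\sum_{i\in C}x_i\Big)\ =\ \frac1k+\|\mathbf{x}-\mathbf{x}^C\|^2 .
\end{aligned}\tag{4}$$

This exceeds $g(\mathbf{x}^C)$ unless $\mathbf{x}=\mathbf{x}^C$. ■

The proof gives more than the theorem states. For a strictly maximal clique $C$ with $k$ vertices, (4) reads

$$f(\mathbf{x})\le f(\mathbf{x}^C)-\tfrac12\|\mathbf{x}-\mathbf{x}^C\|^2\qquad\text{whenever }\mathbf{x}\in\mathcal{K}\text{ and }\min_{i\in C}x_i\ge\frac1{2k}.\tag{5}$$

Neither constant depends on $n$, and for $k\ge2$ neither can be improved in general. The factor $\frac12$ is exact because equality holds for every $\mathbf{x}\in\mathcal{K}$ supported on $C$. For the threshold, let $G$ consist of $C$ and one more vertex $j$, whose only non-neighbors in $C$ are $1$ and $2$. Then

$$g(\mathbf{x})-\frac1k-\|\mathbf{x}-\mathbf{x}^C\|^2=2x_j\Big(x_1+x_2-\frac1k\Big),$$

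which is negative when $x_j>0$ and $x_1=x_2<1/(2k)$.

Gibbons *et al.* [3] obtained Theorem 2 independently, as a one-to-one correspondence which covers all strict local maxima. That form needs only one more use of (2).

**Corollary 3** *The strict local maxima of (1) are exactly the characteristic vectors of the strictly maximal cliques of $G$.*

**Proof:** By Theorem 2, it is enough to show that a strict local maximum $\mathbf{x}$ is the characteristic vector of $C=\{i:x_i>0\}$. For distinct $i,j\in C$, the expression (2) is positive for all small $t\neq0$ of either sign. This forces $(B\mathbf{x})_i=(B\mathbf{x})_j$ and $a_{ij}=1$. So $C$ is a clique, which gives $(B\mathbf{x})_i=x_i$ for $i\in C$. Hence $\mathbf{x}$ is constant on $C$. ■

The minimization form and the transfer of weight between two vertices both go back to Motzkin and Straus [1], and Pelillo and Jagota [2] use the transfer for two vertices of $C$. Laurent and Vargas [4, Section 4] study the local and strict local minima of $g$ in the language of stable sets. For regularized versions of (1), introduced by Bomze [5], the analogous theorem is proved in [6, Proposition 2.5] and [7, Theorem 3.1]. Both of these proofs rely, as [2] does, on second-order sufficient conditions.

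The contribution of this note is the estimate (4), which replaces those conditions, and the reduction of the other direction to the single inequality (3). We know of no earlier source for this argument, although we have not examined the proofs in [3, 4, 5, 8] in full.

## 3 INFEASIBLE MAXIMA

A local maximum is called *infeasible* in [2] when it is not the characteristic vector of a maximal clique. Theorems 6 and 10 of [2] produce such maxima by evaluating $f$ on convex combinations of cliques. The computation is shorter when it is done with $B$.

**Proposition 4** *Let $C_1,\ldots,C_q$ be cliques of the same size $k\ge1$, with characteristic vectors $\mathbf{x}^1,\ldots,\mathbf{x}^q$. Let $m_{hl}=|C_h\setminus C_l|$, let $e_{hl}$ count the edges between $C_h\setminus C_l$ and $C_l\setminus C_h$, and put $\delta_{hl}=m_{hl}(m_{hl}-1)-e_{hl}$. If $\alpha_1,\ldots,\alpha_q\ge0$ sum to $1$, then*

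$$f\Big(\sum_h\alpha_h\mathbf{x}^h\Big)=f(\mathbf{x}^1)-\frac1{k^2}\sum_{h<l}\alpha_h\alpha_l\,\delta_{hl}.\tag{6}$$

**Proof:** A vertex of $C_h\cap C_l$ is adjacent to every other vertex of $C_h\cup C_l$. So the pairs $(i,j)\in C_h\times C_l$ with $b_{ij}=1$ are the $k-m_{hl}$ pairs with $i=j$ and the $m_{hl}^2-e_{hl}$ non-adjacent pairs between the two differences. Therefore $(\mathbf{x}^h)^TB\mathbf{x}^l=1/k+\delta_{hl}/k^2$. Multiply by $\alpha_h\alpha_l$, sum over all $h$ and $l$, and use $\delta_{hh}=0$ and $f=(1-g)/2$. ■

If every $\delta_{hl}$ vanishes, then $f$ is constant on the convex hull of the $\mathbf{x}^h$. This is part 1 of Theorems 6 and 10 of [2]. If every $\delta_{hl}$ is nonnegative and some $\alpha_h\alpha_l\delta_{hl}$ is positive, then the value is less than $f(\mathbf{x}^1)$. This is part 2, with two provisos which the printed statements omit.

Neither proviso can simply be dropped. The choice $\alpha_1=1$ always gives equality. Also, three disjoint edges with $e_{12}=1$ and $e_{13}=e_{23}=4$, taken with equal weights, give the value $\frac13>\frac14=f(\mathbf{x}^1)$. For maximal cliques, however, $\delta_{hl}\ge0$ is automatic, since each vertex of $C_h\setminus C_l$ has a non-neighbor in $C_l\setminus C_h$.

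## 4 THE OPEN QUESTIONS OF PELILLO AND JAGOTA

Pelillo and Jagota asked whether Theorem 2 remains true without strictness. It does not: Hungerford and Rinaldi [6] exhibit a maximal clique whose characteristic vector is not a local maximum. Non-strict local optimality is studied in [3, 4, 8], and we claim no novelty for the criterion below. We include it because the argument of (4) proves it almost unchanged.

**Proposition 5** *Let $C$ be a maximal clique. For $i\in C$, let $P_i$ consist of $i$ and the vertices outside $C$ whose only non-neighbor in $C$ is $i$. Then $\mathbf{x}^C$ is a local maximum of (1) if and only if no $P_i$ contains two adjacent vertices.*

**Proof:** Let $k=|C|$. Suppose $u,v\in P_i$ are adjacent, so that neither equals $i$. Each of $i,u,v$ is adjacent to all of $C\setminus\{i\}$, and $uv$ is the only edge among the three. Hence, for $0<t\le1/(2k)$,

$$f\big(\mathbf{x}^C+t(\mathbf{e}_u+\mathbf{e}_v-2\mathbf{e}_i)\big)=f(\mathbf{x}^C)+t^2,$$

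and $\mathbf{x}^C$ is not a local maximum.

Now suppose no $P_i$ contains two adjacent vertices. The sets $P_i$ are disjoint. Since $C$ is maximal, a vertex lying in none of them has at least two non-neighbors in $C$. Let $\mathbf{x}\in\mathcal{K}$ satisfy $x_i\ge1/(2k)$ on $C$, and put $y_i=\sum_{j\in P_i}x_j$. Keep the terms of $g$ inside each $P_i$, and those between $C$ and the vertices in no $P_i$. As in (4),

$$g(\mathbf{x})\ \ge\ \sum_{i\in C}y_i^2+\frac2k\Big(1-\sum_{i\in C}y_i\Big)=\frac1k+\sum_{i\in C}\Big(y_i-\frac1k\Big)^2\ \ge\ g(\mathbf{x}^C).\qquad\blacksquare$$

Their other question was whether, for two maximal cliques of equal size, $\delta_{12}=0$ holds exactly when the segment from $\mathbf{x}^1$ to $\mathbf{x}^2$ consists of local maxima. This fails as well. Take the triangle $\{2,3,4\}$ with pendant edges $C_1=\{1,2\}$ and $C_2=\{2,5\}$. Both edges are maximal cliques, and $\delta_{12}=0$. But for $C_1$ the set $P_1$ contains the adjacent vertices $3$ and $4$, so $\mathbf{x}^1$ is not a local maximum.

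## References

[1] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 533–540, 1965.

[2] M. Pelillo and A. Jagota. Feasible and infeasible maxima in a quadratic program for maximum clique. *J. Artif. Neural Networks*, 2, 411–420, 1995.

[3] L. E. Gibbons, D. W. Hearn, P. M. Pardalos, and M. V. Ramana. Continuous characterizations of the maximum clique problem. *Math. Oper. Res.*, 22(3), 754–768, 1997.

[4] M. Laurent and L. F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. arXiv:2103.01574, version of March 2021.

[5] I. M. Bomze. Evolution towards the maximum clique. *J. Global Optim.*, 10, 143–164, 1997.

[6] J. T. Hungerford and F. Rinaldi. A general regularized continuous formulation for the maximum clique problem. *Math. Oper. Res.*, 44(4), 1161–1173, 2019. Numbering as in arXiv:1709.02486.

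[7] M.-A. Miri, B. Emami, and P. Wang. Standard quadratic formulations of many NP problems: a simplex-based compilation framework for combinatorial optimization. arXiv:2610.01911, 2026.

[8] Q. Tang, X. Zhang, C. Zhao, and P. Zhao. On the maxima of Motzkin–Straus programs and cliques of graphs. *J. Global Optim.*, 84, 2022.
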